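\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The best control function for solving systems of inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much the order of the components can accelerate D\'iaz Mill\'an's sequential forward-backward method for a system of $m$ monotone inclusions. The operators are Lipschitz continuous, the root mean square residual satisfies an error bound with constant $\kappa$, and the dimension is unrestricted. With a constant resolvent parameter, every control function of period at most $p$ needs, in the worst case,
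\[
\Omega\big((m^3\kappa^2/p+m^2\kappa^{4/3})\log(1/\eps)\big)
\]
iterations to reduce the error by a factor $\eps$. An explicit control attains this bound if $p\le m^{3/2}$ or $\kappa\le m^{3/4}$. The second term is a lower bound for every control fixed in advance, periodic or not. Thus, for $\kappa\le m^{3/4}$, the cyclic order can be improved by a factor of order $\kappa^{2/3}$ and no more. For the alternating projection method, with $m$ large and $p\le m\min\{m,\kappa\}$, the best number of steps for halving the error is of order $m^3\kappa^2/p$, up to a factor $\log^3(2p/m)$.
\end{abstract}

\section{Introduction}
Let $\II:=\{1,\dots,m\}$ and let $A_i,B_i$, $i\in\II$, be maximal monotone operators on $\RR^n$. We consider the system
\begin{equation}\label{problem}
\text{find } x^*\in\RR^n \text{ with } 0\in A_i(x^*)+B_i(x^*) \text{ for every } i\in\II .
\end{equation}
D\'iaz Mill\'an \cite{DM} gave two methods for \eqref{problem}. Both use a line search, in the manner of \cite{IS,BD}, to produce a halfspace containing the solutions of one component. Algorithm~1 of \cite{DM} treats all the components and projects onto the intersection of the halfspaces. Algorithm~2 treats only the component $\rho(k)$ at iteration $k$, where the \emph{control} $\rho:\NN\to\II$ may be any periodic surjection. That paper proves convergence, recommends Algorithm~2 when $m$ is large, and leaves the complexity open. We ask which control is best, and how fast it makes the method.

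We work with Lipschitz continuous operators, and assume that the distance to the solution set is at most $\kappa$ times the root mean square of the residuals. The control is chosen before the system, and the dimension is not restricted. Put
\begin{equation}\label{Lambda}
\Lambda(p):=\frac{m^3\kappa^2}{p}+m^2\kappa^{4/3},\qquad m\le p\le\infty .
\end{equation}
For a constant resolvent parameter and any control of period $p$, we construct a system on which the error after $k$ iterations is at least $e^{-Ck/\Lambda(p)}$ times the initial error, for every $k$. The bound with $\Lambda(\infty)=m^2\kappa^{4/3}$ holds on any prescribed finite horizon for arbitrary controls and arbitrary admissible resolvent parameters. Conversely, an explicit control of period at most $p$ attains the bound whenever $p\le m^{3/2}$ or $\kappa\le m^{3/4}$. For systems with many components, that is, $\kappa\le m^{3/4}$, the worst-case numbers of line searches needed to halve the error are as follows.
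\begin{center}
\begin{tabular}{|l|l|}
\hline
Algorithm 2, cyclic control & $\Theta(m^2\kappa^2)$\\
Algorithm 2, best control of period at most $p$ & $\Theta(m^3\kappa^2/p+m^2\kappa^{4/3})$\\
Algorithm 2, best control fixed in advance & $\Theta(m^2\kappa^{4/3})$\\
Algorithm 1 & $O(m\kappa^2)$\\
Algorithm 2, independent uniform indices (in mean square) & $O(\kappa^2)$\\
\hline
\end{tabular}
\end{center}
So a longer period lowers the exponent of $\kappa$ from $2$ to $4/3$, but no control removes the factor $m^2$. We also treat two subclasses, affine systems and convex feasibility problems, in which the same control keeps improving over a wider range of periods.

Linear convergence of projection methods under an error bound is classical \cite{BB}, and the last row of the table follows from the standard argument for random projections \cite{SV,Nedic}. The closest lower bound is that of Sun and Ye \cite{SY}. They proved that cyclic coordinate descent, the Kaczmarz method and cyclic projections can be slower than their randomized versions by a factor of order $m^2$, and they asked about other deterministic variants. Two symmetrized orders were examined in \cite{XXS}. Oswald and Zhou \cite{OZ} studied a permutation chosen from the data, Evron et al.\ \cite{Evron} compared the residuals of cyclic and random projections, and Kamri et al.\ \cite{Kamri} computed numerical worst-case bounds for every sequence of four updates of two blocks. These works concern particular orders or very short ones. Our bounds cover all controls, including those of very long period that repeat components freely. They do not settle the question of \cite{SY} for coordinate descent on quadratics, which is a smaller class of problems.

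Section~\ref{prelim} fixes the notation and collects two tools. Section~\ref{algo} describes the algorithm and the new control. The upper and lower bounds are proved in Section~\ref{analysis}, which ends with the main result, Theorem~\ref{main}. Section~\ref{examples} deals with the two subclasses, and Section~\ref{concl} records what remains open.

\section{Preliminaries}\label{prelim}
We write $\NN=\{0,1,\dots\}$. For a nonempty closed convex set $D$, the symbols $P_D$, $N_D$ and $d(\cdot,D)$ denote the projection, the normal cone and the distance function. A linear map $W$ is \emph{skew} if $W^*=-W$. The following facts can be found in \cite[Chapters 23 and 25]{BC}.

\begin{proposition}\label{minty}
If $W$ is skew and $D$ is nonempty, closed and convex, then $W+N_D$ is maximal monotone. If $M$ is maximal monotone, then $(I+M)^{-1}$ and $I-(I+M)^{-1}$ are everywhere defined, single-valued, monotone and $1$-Lipschitz.
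\end{proposition}

The next lemma estimates the residual at a mean of points. It is a form of the usual ergodic argument for monotone operators; compare the transportation formula of \cite{BSS}.

\begin{lemma}\label{mean}
Let $F:\RR^n\to\RR^n$ be monotone and $2$-Lipschitz, and let $y$ be the mean of $y^1,\dots,y^K$. Then
\[
\|F(y)\|^2\le\frac1K\sum_{j=1}^K\Big(4\|F(y^j)\|^2+16\|F(y^j)\|\,\|y^j-y\|\Big).
\]
\end{lemma}
\begin{proof}
Put $g:=F(y)$ and $w:=y-g/4$. Since $\|F(w)-g\|\le\|g\|/2$, we have $\la F(w),y-w\ra\ge\|g\|^2/8$. By monotonicity,
\[
\la F(w),y^j-w\ra\le\la F(y^j),y^j-w\ra\le\|F(y^j)\|\,\|y^j-y\|+\tfrac14\|F(y^j)\|^2+\tfrac1{16}\|g\|^2 .
\]
Averaging over $j$ gives the result.
\end{proof}

\section{The Algorithm and the Control}\label{algo}
Let $m\ge8$ and $\kappa\ge2$. Write $F_i:=A_i+B_i$, denote by $S_*$ the solution set of \eqref{problem}, and put $d(x):=d(x,S_*)$. We make the following assumptions.
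\begin{enumerate}[leftmargin=0.5in,label=({\bf A\arabic*})]
\item\label{a1} The operators $A_i,B_i:\RR^n\to\RR^n$ are monotone and $1$-Lipschitz.
\item\label{a2} $S_*\ne\emptyset$.
\item\label{a3} $d(x)^2\le\dfrac{\kappa^2}{m}\displaystyle\sum_{i\in\II}\|F_i(x)\|^2$ for all $x\in\RR^n$.
\end{enumerate}
Fix $\theta,\delta\in(0,1)$ and a sequence $(\beta_k)$ in $[\check\beta,\hat\beta]\subset(0,\infty)$. The letters $c,C$ denote positive constants that depend only on $\theta,\delta,\check\beta,\hat\beta$ and may change from line to line. Under \ref{a1}, the second method of \cite{DM} reads as follows.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm 2.} Choose $x^0$. At iteration $k$, put $i:=\rho(k)$.

\smallskip
{\bf Step 1.} Compute $r^k:=x^k-(I+\beta_kB_i)^{-1}(x^k-\beta_kA_i(x^k))$. If $r^k=0$, put $x^{k+1}:=x^k$ and skip Steps 2 and 3.

\smallskip
{\bf Step 2.} Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ for which
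\begin{equation}\label{armijo}
\la F_i(x^k-\alpha r^k),r^k\ra\ge\frac{\delta}{\beta_k}\|r^k\|^2 .
\end{equation}

{\bf Step 3.} Put $\bar x^k:=x^k-\alpha_kr^k$, and let $x^{k+1}$ be the projection of $x^k$ onto the halfspace $\{y:\la F_i(\bar x^k),y-\bar x^k\ra\le0\}$.
\end{minipage}}
\end{center}

The original statement also projects onto a bounded set $X$ and takes the values of $B_i$ in a ball of radius $R$. We let $X$ be a ball that is centered at a solution and contains $x^0$, and we let $R$ be large. By Proposition~\ref{step} below, neither device then has any effect. Algorithm~1 performs Steps~1 and~2 for every $i$ and projects onto the intersection of the resulting halfspaces.

\begin{definition}
For $0<\eps\le1/2$, let $\mathcal N(\rho,\eps)$ be the least $k$ such that Algorithm~2 with control $\rho$ gives $d(x^k)\le\eps\,d(x^0)$ for every $n$, every system satisfying \ref{a1}--\ref{a3}, and every $x^0$. If there is no such $k$, put $\mathcal N(\rho,\eps):=\infty$.
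\end{definition}

We now define the control that gives the upper bounds. Let $q=2^r$ satisfy $m\le q<2m$, let $\FF$ be the field with $q$ elements, and regard $\II$ as a subset of $\FF$. Fix a basis of $\FF$ over $\{0,1\}$. Reading the coordinates of $t\in\FF$ as binary digits gives a bijection $\nu:\FF\to\{0,\dots,q-1\}$.

\begin{definition}
For an integer $1\le K<m$, choose distinct nonzero $a_1,\dots,a_K\in\FF$. The control $\rho_K$ has period $Km$, and each period consists of $K$ sweeps. The $j$-th sweep visits every $i\in\II$ once, in increasing order of $\nu(a_ji)$.
\end{definition}

Up to a renaming of the components, $\rho_1$ is the cyclic control. Finite fields and Walsh expansions are standard tools for digital nets \cite{DP}, and low-discrepancy orders have been used for stochastic gradient methods \cite{LMD}.

\section{Convergence Analysis}\label{analysis}
We begin with an estimate for a single iteration.

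\begin{proposition}\label{step}
Assume \ref{a1}, and let $i=\rho(k)$. Step~2 makes at most $C$ trials. Moreover, for every zero $y$ of $F_i$,
\begin{equation}\label{fejer}
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\|x^{k+1}-x^k\|^2,\qquad
\|F_i(x^k)\|\le C\|x^{k+1}-x^k\| .
\end{equation}
\end{proposition}
\begin{proof}
Write $x=x^k$, $r=r^k$ and $\beta=\beta_k$. Step~1 gives $F_i(x)=r/\beta+B_i(x)-B_i(x-r)$. Hence
\[
\|F_i(x)\|\le(1/\beta+1)\|r\|,\qquad \la F_i(x),r\ra\ge\|r\|^2/\beta .
\]
This settles the case $r=0$. Otherwise, since $F_i$ is $2$-Lipschitz, \eqref{armijo} holds for all $\alpha\le(1-\delta)/(2\beta)$, and so $\alpha_k\ge c$. Also $\|F_i(\bar x^k)\|\le(1/\beta+3)\|r\|$. Therefore
\[
\|x^{k+1}-x\|=\frac{\alpha_k\la F_i(\bar x^k),r\ra}{\|F_i(\bar x^k)\|}\ge\frac{\alpha_k\delta}{1+3\beta}\|r\|\ge c\|F_i(x)\| .
\]
By monotonicity the halfspace of Step~3 contains $y$, which gives the first inequality.
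\end{proof}

\begin{corollary}\label{others}
Under \ref{a1}--\ref{a3}, Algorithm~1 satisfies $d(x^{k+1})^2\le(1-c/\kappa^2)\,d(x^k)^2$. Algorithm~2 satisfies the same inequality in expectation if the indices $\rho(k)$ are independent and uniform on $\II$.
\end{corollary}
\begin{proof}
The distance to an intersection of halfspaces is at least the distance to each of them. So in both cases $d^2$ decreases by at least $(c/m)\sum_i\|F_i(x^k)\|^2$, in conditional expectation in the second case. Now apply \ref{a3}.
\end{proof}

\subsection{Upper Bound for the Control $\rho_K$}
During a cyclic sweep, two components may be examined at points that are about $m$ steps apart. The control $\rho_K$ brings the \emph{means} of the points at which they are examined closer together.

\begin{lemma}\label{design}
Let $p=Km$, let $x^0,\dots,x^p$ be any points, and put $E:=\sum_{k<p}\|x^{k+1}-x^k\|^2$. Let $y_i$ be the mean of the $K$ points $x^k$ with $0\le k<p$ and $\rho_K(k)=i$. Then some $z$ in the convex hull of $x^0,\dots,x^p$ satisfies
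\[
\frac1m\sum_{i\in\II}\|y_i-z\|^2\le\frac{100\,mE}{K^2}.
\]
\end{lemma}
\begin{proof}
For $t\in\FF$, let $n_j(t)$ be the number of $i\in\II$ with $\nu(a_ji)<\nu(t)$, and put $f_j(t):=x^{(j-1)m+n_j(t)}$. Then $y_i=K^{-1}\sum_jf_j(a_ji)$. When $\nu(t)$ increases by one, $f_j(t)$ either stays fixed or advances by one step of the $j$-th sweep. Let $E_j$ be the contribution of this sweep to $E$.

For $0\le\ell\le r$, the $\ell$ leading digits of $\nu$ divide $\FF$ into blocks of $q2^{-\ell}$ consecutive elements. Let $\Pi_\ell$ denote averaging over these blocks. The Cauchy--Schwarz inequality within each block gives
\[
\sum_{t\in\FF}\|f_j(t)-\Pi_\ell f_j(t)\|^2\le q^24^{-\ell}E_j .
\]
For $\ell<r$, the function $f_{j\ell}:=(\Pi_{\ell+1}-\Pi_\ell)f_j$ is an orthogonal projection of $f_j-\Pi_\ell f_j$. Hence $\sum_t\|f_{j\ell}(t)\|^2\le q^24^{-\ell}E_j$ as well.

Fix a nontrivial additive character $\chi$ of $\FF$. The additive characters are then $\chi_u(t):=\chi(ut)$, $u\in\FF$. The function $f_{j\ell}$ has mean zero and depends only on $\ell+1$ linear coordinates of $t$. So its Fourier expansion involves only the $\chi_u$ with $u$ in a set $U_\ell\subset\FF\setminus\{0\}$, independent of $j$, with $|U_\ell|<2^{\ell+1}$. The expansion of $t\mapsto f_{j\ell}(a_jt)$ involves only the $\chi_v$ with $v\in a_jU_\ell$. Since the $a_j$ are distinct, a given $v$ lies in at most $|U_\ell|$ of these sets. By Parseval's identity and the Cauchy--Schwarz inequality,
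\[
\sum_{t\in\FF}\Big\|\sum_{j=1}^Kf_{j\ell}(a_jt)\Big\|^2\le2^{\ell+1}\sum_{j=1}^Kq^24^{-\ell}E_j=2^{1-\ell}q^2E .
\]
Take $z:=K^{-1}\sum_j\Pi_0f_j$. Since $f_j-\Pi_0f_j=\sum_{\ell<r}f_{j\ell}$, the triangle inequality yields
\[
\Big(\sum_{i\in\II}\|y_i-z\|^2\Big)^{1/2}\le\frac{q\sqrt E}{K}\sum_{\ell\ge0}2^{(1-\ell)/2}\le\frac{10\,m\sqrt E}{K}.\qedhere
\]
\end{proof}

\begin{proposition}\label{upper}
Assume \ref{a1}--\ref{a3}, and let $K\le\kappa^{2/3}$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $K\le\sqrt m$, or
\item $K<m$ and all the functions $\|F_i(\cdot)\|^2$ are convex.
\end{enumerate}
Then, for $0<\eps\le1/2$, Algorithm~2 with control $\rho_K$ gives $d(x^k)\le\eps\,d(x^0)$ for all $k\ge Cm^2\kappa^2K^{-1}\log(1/\eps)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{design} to the iterates of one period. Their convex hull has diameter at most $\sqrt{pE}$. By \eqref{fejer},
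\[
d(x^p)^2\le d(x^0)^2-E,\qquad\sum_{k<p}\|F_{\rho_K(k)}(x^k)\|^2\le CE,\qquad\sum_{k<p}\|F_{\rho_K(k)}(x^k)\|\le C\sqrt{pE}.
\]
It follows that $m^{-1}\sum_i\|F_i(y_i)\|^2$ is at most $CE$ in case (i), by Lemma~\ref{mean}, and at most $CE/p$ in case (ii), by convexity. In both cases it is at most $CmE/K^2$. Since $\|F_i(z)\|\le\|F_i(y_i)\|+2\|y_i-z\|$, Lemma~\ref{design} and \ref{a3} give
\begin{equation}\label{dz}
d(z)^2\le C\kappa^2mE/K^2 .
\end{equation}
The condition $K\le\kappa^{2/3}$ means that $p\le\kappa^2m/K^2$. Therefore $d(x^0)^2\le2pE+2d(z)^2\le C\kappa^2mE/K^2$, and
\[
d(x^p)^2\le\Big(1-\frac{cK^2}{\kappa^2m}\Big)d(x^0)^2 .
\]
The same estimate holds for every period, and each period takes $Km$ iterations.
\end{proof}

\subsection{Lower Bound for Every Control}
The slow system keeps track of time by means of a bump that travels around a circle. Component $i$ allows mass only where the bump is when $i$ is visited. Each location is then forbidden by half of the components, which gives the error bound. A norm that amplifies low frequencies makes the motion of the bump slow relative to its size.

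Suppose that $(\rho(k),\beta_k)$ has period $p\ge m$, and extend it periodically to $k\in\ZZ$. Define $\tau_0:=0$ and $\tau_{k+1}:=\tau_k+\beta_k$.

\begin{lemma}\label{curve}
There are a Euclidean space $V$, a $p$-periodic sequence $(\xi_k)$ spanning $V$, a skew map $W$ on $V$, and a smooth even function $G:\RR\to(0,\infty)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\la\xi_k,\xi_l\ra=G(\tau_k-\tau_l)$ and $\la W\xi_k,\xi_l\ra=-G'(\tau_k-\tau_l)$ for all $k,l$.
\item $|G''|\le s^2G$ and $|G'|\le sG$, where $s>0$ and $s^2=C/\Lambda(p)$.
\item The subspaces $Y_i:=\operatorname{span}\{\xi_k,\xi_{k+1}:\rho(k)=i\}$ satisfy $\|x\|^2\le\frac{\kappa^2}{m}\sum_id(x,Y_i)^2$ for all $x\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $T:=\tau_p$ and $h:=\check\beta m/4\le T/4$, and define $L\ge h$ by
\[
L^2:=h^2\kappa^{4/3}+h^3\kappa^2/T .
\]
Then $L^2\ge c\Lambda(p)$. Either $T\le h\kappa^{2/3}$ or $L\le\sqrt2\,h\kappa^{2/3}$, and in both cases
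\begin{equation}\label{LT}
L^2\min\{L,T\}\le3h^3\kappa^2 .
\end{equation}
On the circle $\RR/T\ZZ$, consider the Poisson kernel
\[
w(t):=\sum_{j\in\ZZ}\frac{L}{\pi\big(L^2+(t+jT)^2\big)} .
\]
Convolution with $w$ multiplies the Fourier mode of frequency $\omega$ by $e^{-L|\omega|}\in(0,1]$. Hence
\[
\la f_1,f_2\ra:=\int f_1f_2+\frac{\kappa^2}{4}\int f_1\,(w*f_2)
\]
is a translation invariant inner product on the real square integrable functions on the circle. Since $\kappa\ge2$, its norm satisfies
\begin{equation}\label{norms}
\int f^2\le\|f\|^2\le\frac{\kappa^2}{2}\int f^2 .
\end{equation}
Fix, once and for all, a smooth probability density $\varphi_0$ supported in $[0,1]$. Regard $\varphi(t):=h^{-1}\varphi_0(t/h)$ as a function on the circle. Let $\xi_k:=\varphi(\cdot-\tau_k)$, let $V$ be the span of these functions, and let $Wf$ be the orthogonal projection onto $V$ of the derivative $f'$. By translation invariance, $W$ is skew.

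(i) Both identities hold for
\[
G(t):=\la\varphi(\cdot-t),\varphi\ra=g(t)+\frac{\kappa^2}{4}(w*g)(t),\qquad g(t):=\int\varphi(u-t)\varphi(u)\,du .
\]
Here $g$ is an even probability density supported in the arc $[-h,h]$, so $G$ is even and positive.

(ii) Each term of $w$ has a second derivative bounded in absolute value by $2/L^2$ times the term. Thus $|(w*g)''|\le2L^{-2}\,w*g$. If $|t|\le2h$, each term with $|jT|\le L$ is at least $1/(10\pi L)$, and there are at least $\max\{1,L/T\}$ such terms. So $w*g\ge1/(10\pi\min\{L,T\})$ on $[-h,h]$. On this arc, \eqref{LT} gives
\[
|g''|\le\int(\varphi')^2=\frac{C}{h^3}\le\frac{C\kappa^2}{L^2}\,w*g ,
\]
and $g''=0$ elsewhere. Consequently $|G''|\le CL^{-2}G\le s^2G$, with $s^2=C/\Lambda(p)$. The periodic function $G'/G$ has zero derivative at its extrema, where $(G'/G)^2=G''/G\le s^2$. Hence $|G'|\le sG$.

(iii) The functions in $Y_i$ vanish outside $Z_i:=\bigcup_{\rho(k)=i}[\tau_k,\tau_{k+1}+h]$. An interval of length $h$ meets at most $h/\check\beta+2\le m/2$ of the intervals $[\tau_k,\tau_{k+1}]$. So each point of the circle belongs to at most $m/2$ of the sets $Z_i$. By \eqref{norms},
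\[
\sum_id(x,Y_i)^2\ge\sum_i\int_{Z_i^c}x^2\ge\frac m2\int x^2\ge\frac{m}{\kappa^2}\|x\|^2 .\qedhere
\]
\end{proof}

Next we build operators for which the iterates stay correlated with $\xi_k$ at all times.

\begin{proposition}\label{lower}
Let $(\rho(k),\beta_k)$ have period $p\ge m$. There are a system in dimension at most $p$, satisfying \ref{a1}--\ref{a3} with $S_*=\{0\}$, and a point $x^0\ne0$, such that Algorithm~2 gives
\[
\|x^k\|\ge e^{-Ck/\Lambda(p)}\|x^0\|\qquad\text{for all }k\in\NN .
\]
\end{proposition}
\begin{proof}
We take $A_i=0$. Then $B_i(x^k-r^k)=r^k/\beta_k$ for $i=\rho(k)$, so \eqref{armijo} holds with $\alpha=1$, and
\begin{equation}\label{prox}
x^{k+1}=(I+\beta_kB_{\rho(k)})^{-1}(x^k).
\end{equation}
We use the notation of Lemma~\ref{curve}. Let $s_0\le1/2$ be a small positive constant, depending only on $\check\beta$ and $\hat\beta$, which is fixed below. If $s>s_0$, then $\Lambda(p)\le C$, and the system $B_i=I$ on $\RR$ proves the claim. So assume that $s\le s_0$.

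For $\eta\in[0,s]$, define
\[
\zeta_k:=(1-\eta)(1+\beta_k)\xi_k-\xi_{k+1},\qquad e_k:=\xi_{k+1}-\xi_k+W\zeta_k .
\]
Fix $k,l$, and write $t:=\tau_k-\tau_l$ and $\beta:=\beta_k$. By Lemma~\ref{curve}(i),
\[
\la e_k,\xi_l\ra=\big[G(t+\beta)-G(t)-\beta G'(t)\big]+\big[G'(t+\beta)-G'(t)\big]+\eta(1+\beta)G'(t).
\]
Lemma~\ref{curve}(ii) implies that $G(t+u)\le e^{s|u|}G(t)$. By Taylor's formula and $\eta\le s$, we get $|\la e_k,\xi_l\ra|\le Cs^2G(t)$. Applying this to $l$ and to $l+1$, we obtain
\[
|\la e_k,\zeta_l\ra|\le C_1s^2G(t),
\]
where $C_1$ depends only on $\hat\beta$. On the other hand, if $s_0$ is small enough,
\[
\la\xi_k,\zeta_l\ra\ge\big[(1-s)(1+\beta_l)-e^{s\beta_l}\big]G(t)\ge\tfrac12\check\beta\,G(t).
\]
Choose $\eta:=2C_1s^2/\check\beta$, which is at most $s$ provided that $s_0\le\check\beta/(2C_1)$. Then
\begin{equation}\label{positive}
\la\eta\xi_k+e_k,\zeta_l\ra\ge0\qquad\text{for all }k,l .
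\end{equation}

Let $D_i\subset Y_i$ be the convex cone generated by the finite set $\{\zeta_l:\rho(l)=i\}$, with $D_i:=\{0\}$ if this set is empty. Put
\[
B_i:=I-(I+W+N_{D_i})^{-1}.
\]
Proposition~\ref{minty} gives \ref{a1}, and $B_i(0)=0$. Since $x-B_i(x)\in D_i$, we have $\|B_i(x)\|\ge d(x,Y_i)$. By Lemma~\ref{curve}(iii), $S_*=\{0\}$ and \ref{a3} holds.

Consider iteration $k$, and put $i:=\rho(k)$, $v:=B_i(x^{k+1})$ and $z:=x^{k+1}-v$. By \eqref{prox} and the definition of $B_i$,
\[
x^k=z+(1+\beta_k)v,\qquad z\in D_i,\qquad v-Wz\in N_{D_i}(z).
\]
Since $z+\zeta_k\in D_i$, it follows that $\la v,\zeta_k\ra\le\la Wz,\zeta_k\ra=-\la z,W\zeta_k\ra$. Therefore
\begin{align*}
\la x^{k+1},\xi_{k+1}\ra-(1-\eta)\la x^k,\xi_k\ra
&=\la z,\xi_{k+1}-(1-\eta)\xi_k\ra-\la v,\zeta_k\ra\\
&\ge\la z,\eta\xi_k+e_k\ra\ge0,
\end{align*}
where the last inequality follows from \eqref{positive} and $z\in D_i$. Start from $x^0:=\xi_0$. All the $\xi_k$ have the same norm, so $\|x^k\|\ge(1-\eta)^k\|x^0\|$. Finally, $\eta\le1/2$ and $\eta\le C/\Lambda(p)$.
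\end{proof}

The two propositions combine into our main result.

\begin{theorem}\label{main}
Let $m\ge8$, $\kappa\ge2$ and $0<\eps\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item Let $(\beta_k)$ be any sequence in $[\check\beta,\hat\beta]$. Every control $\rho:\NN\to\II$ satisfies
\[
\mathcal N(\rho,\eps)\ge c\,m^2\kappa^{4/3}\log(1/\eps).
\]
If $\kappa\le m^{3/4}$, the control $\rho_K$ with $K=\lfloor\kappa^{2/3}\rfloor$ attains this bound up to a constant factor.
\item Let $(\beta_k)$ be constant and let $p\ge m$. Every surjective control $\rho$ of period at most $p$ satisfies
\[
\mathcal N(\rho,\eps)\ge c\Big(\frac{m^3\kappa^2}{p}+m^2\kappa^{4/3}\Big)\log(1/\eps).
\]
If $p\le m^{3/2}$ or $\kappa\le m^{3/4}$, the control $\rho_K$ with $K=\lfloor\min\{p/m,\kappa^{2/3}\}\rfloor$ has period at most $p$ and attains this bound up to a constant factor.
\end{enumerate}
\end{theorem}
\begin{proof}
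Under the stated restrictions $K\le\sqrt m$, so both upper bounds follow from Proposition~\ref{upper}(i). A surjective control of period $p'\le p$ has $p'\ge m$ and $\Lambda(p')\ge\Lambda(p)$. Hence Proposition~\ref{lower} gives the lower bound in (ii).

For (i), we may suppose that $N:=\mathcal N(\rho,\eps)$ is finite. Repeat the first $\max\{N,m\}$ terms of $(\rho(k),\beta_k)$ periodically. This does not change the first $N$ iterations on any system. Proposition~\ref{lower} then gives $\eps\ge e^{-CN/\Lambda(\infty)}$.
\end{proof}

\begin{remark}
By Corollary~\ref{others}, Algorithm~1 solves the same systems with $O(m\kappa^2\log(1/\eps))$ operator and resolvent evaluations. Whatever the control, the worst case of Algorithm~2 exceeds this by a factor of at least $c\,m/\kappa^{2/3}$. This comparison does not count the cost of projecting onto $m$ halfspaces.
\end{remark}

\section{Two Examples}\label{examples}
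The system in Proposition~\ref{lower} is nonlinear and uses only the backward step. In this section we consider two classes of systems with $B_i=0$.

\subsection{Affine Systems}
For affine operators $\|F_i(\cdot)\|^2$ is convex. Proposition~\ref{upper}(ii) therefore provides a control of period at most $p$ that halves the error in $O(\Lambda(p))$ iterations, whenever $p\le m^2$ or $\kappa\le m^{3/2}$. For a constant $(\beta_k)$ and $\kappa$ above a constant, the next result shows that this is optimal throughout that larger range.

\begin{theorem}
Let $\beta_k=\beta$ for all $k$. There is $\kappa_0$, depending only on $\beta$ and $\delta$, such that the following holds for $m\ge8$ and $\kappa\ge\kappa_0$. For every control of period $p\ge m$ there are a system with linear $A_i$ and $B_i=0$, satisfying \ref{a1}--\ref{a3} with $S_*=\{0\}$, and a point $x^0$, such that $\|x^k\|>\|x^0\|/2$ for all $k\le c\Lambda(p)$.
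\end{theorem}
\begin{proof}
Fix $0<\omega\le\min\{1,2\beta\}$ with $\cos^2(\omega/2)\ge\delta$, and put $c_0:=\sin(\omega/2)/\beta$ and $\kappa_0:=2/c_0$. Apply Lemma~\ref{curve} with $c_0\kappa$ in place of $\kappa$; we still have $s^2\le C/\Lambda(p)$. Complexify $V$ and the $Y_i$, which preserves part (iii) of the lemma. The algorithm runs in the underlying real space.

Since $\tau_k=k\beta$, the map $\xi_k\mapsto\xi_{k+1}$ preserves inner products. So there is a unitary map $U_i$ of $Y_i$ with $U_i\xi_k=\xi_{k+1}$ whenever $\rho(k)=i$. Extend it by $U_i:=-I$ on $Y_i^\perp$. Let $O_i$ be obtained from $U_i$ by replacing each eigenvalue $e^{\ii\vartheta}$, $\vartheta\in(-\pi,\pi]$, by $e^{\ii\psi}$, where $\psi:=\operatorname{sign}(\vartheta)\min\{2|\vartheta|,\omega\}$. Put
\[
A_i:=\frac{I-O_i}{2\beta}.
\]
This operator is monotone and has norm at most $\omega/(2\beta)\le1$. It leaves $Y_i$ and $Y_i^\perp$ invariant, and $O_i=e^{\ii\omega}I$ on $Y_i^\perp$. Hence $\|A_ix\|\ge c_0\,d(x,Y_i)$, which gives $S_*=\{0\}$ and \ref{a3}.

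Let $i=\rho(k)$ and $M:=(I+O_i)/2$. Then $r^k=(I-O_i)x^k/2$ and $A_i(x^k-r^k)=Mr^k/\beta$. Moreover,
\[
\operatorname{Re}\la Mr^k,r^k\ra=\|Mr^k\|^2\ge\cos^2(\omega/2)\|r^k\|^2 .
\]
So Step~2 accepts $\alpha=1$, and Step~3 gives $x^{k+1}=x^k-Mr^k=\frac14(3I+O_i^2)x^k$. The eigenvalues $\mu=(3+e^{2\ii\psi})/4$ of this map satisfy
\[
1-|\mu|^2=\tfrac34\sin^2\psi\ge c\vartheta^2,\qquad|\mu-e^{\ii\vartheta}|\le C\vartheta^2 .
\]
For complex numbers $a,b$ and $\vartheta\ne0$, the Cauchy--Schwarz inequality gives
\[
|\mu a-e^{\ii\vartheta}b|^2\le|a-b|^2+\frac{|\mu-e^{\ii\vartheta}|^2}{1-|\mu|^2}|b|^2\le|a-b|^2+C|e^{\ii\vartheta}-1|^2|b|^2 .
\]
The outer inequality also holds for $\vartheta=0$. Summing over an orthonormal eigenbasis of $U_i$, we get
\[
\|x^{k+1}-\xi_{k+1}\|^2\le\|x^k-\xi_k\|^2+C\|\xi_{k+1}-\xi_k\|^2 .
\]
Since $G'(0)=0$ and $G\le G(0)$, we have $\|\xi_{k+1}-\xi_k\|^2=2(G(0)-G(\beta))\le s^2\beta^2\|\xi_0\|^2$. With $x^0:=\xi_0$, it follows that $\|x^k-\xi_k\|^2\le Ck\|\xi_0\|^2/\Lambda(p)$. As $\|\xi_k\|=\|\xi_0\|$, this proves the theorem.
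\end{proof}

\subsection{Convex Feasibility Problems}
Let $D_1,\dots,D_m$ be closed convex sets with a common point, and take $A_i=I-P_{D_i}$ and $B_i=0$. Then $\|F_i(x)\|=d(x,D_i)$, and \ref{a3} is a linear regularity condition. The test \eqref{armijo} holds exactly when $\alpha\beta_k\le1-\delta$. Thus Algorithm~2 is an instance of the relaxed projection method
\begin{equation}\label{relaxed}
x^{k+1}=x^k+\lambda_k\big(P_{D_{\rho(k)}}(x^k)-x^k\big),\qquad\lambda_k\in[\lambda,1],
\end{equation}
with $\lambda=\min\{\check\beta,\theta(1-\delta)\}$. The choice $\lambda_k=1$ is the alternating projection method. Every sequence \eqref{relaxed} satisfies \eqref{fejer}. In this subsection the constants depend only on $\lambda>0$.

The lower bound below turns a vector through new coordinates by many small projections. This device is familiar from \cite{Hundal,KM}; the work here is to fit it to an arbitrary control.

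\begin{theorem}\label{feas}
Let $m$ be sufficiently large in terms of $\lambda$, let $\kappa\ge4$, and let $m\le p\le m\min\{m,\kappa\}$.
\begin{enumerate}[label=(\roman*)]
\item Let $K=\min\{\lfloor p/m\rfloor,m-1\}$ and $0<\eps\le1/2$. Under \ref{a3}, the method \eqref{relaxed} with control $\rho_K$ gives $d(x^k)\le\eps\,d(x^0)$ for all $k\ge Cm^3\kappa^2p^{-1}\log(1/\eps)$.
\item For every surjective control of period at most $p$ there are polyhedral cones $D_i$, satisfying \ref{a3} with $S_*=\{0\}$, and a point $x^0$, such that every sequence \eqref{relaxed} has
\[
\|x^k\|>\tfrac12\|x^0\|\qquad\text{for all }k\le\frac{c\,m^3\kappa^2}{p\log^3(2p/m)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume that $p=Km$. Put $E:=\sum_{k<2p}\|x^{k+1}-x^k\|^2$. Some sweep of the first period contributes at most $E/K$ to this sum. If it starts at $x^a$, then \eqref{fejer} gives $d(x^a,D_i)\le C\sqrt{mE/K}$ for every $i$. Using \eqref{fejer} with $y=P_{D_{\rho_K(k)}}(x^a)$, we obtain
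\[
\|x^{k+1}-x^a\|^2-\|x^k-x^a\|^2\le2\la x^{k+1}-x^k,y-x^a\ra\le C\sqrt{mE/K}\,\|x^{k+1}-x^k\| .
\]
Summation shows that $\|x^k-x^a\|^2\le CmE$ for $a\le k\le2p$. Apply Lemma~\ref{design} to the second period. The functions $d(\cdot,D_i)^2$ are convex, so the resulting point $z$ satisfies \eqref{dz}, whose proof did not use the condition $K\le\kappa^{2/3}$. Since $K\le\kappa$,
\[
d(x^{2p})^2\le CmE+2d(z)^2\le\frac{C\kappa^2m}{K^2}\,E\le\frac{C\kappa^2m}{K^2}\big(d(x^0)^2-d(x^{2p})^2\big).
\]
Iterating over pairs of periods proves (i).

(ii) The bound decreases with $p$, so we may assume that the period is exactly $p$. Put $\ell:=\log_2(2p/m)\ge1$ and $b:=\lfloor m/(64\ell)\rfloor$. For $m$ large, $b\ge m/(128\ell)$.

\emph{A partition of the period.} Give an arc $J$ of $\ZZ/p\ZZ$ the weight $2^{|\rho(J)|/b}$. Choose a partition into consecutive arcs $J_1,\dots,J_n$, indexed cyclically, whose weights $w_1,\dots,w_n$ have the least possible sum. Comparison with a partition into arcs of length at most $b$ gives $\sum_jw_j\le4p/b$. Hence
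\[
n\le\frac{4p}b,\qquad|\rho(J_j)|\le b\log_2\frac{4p}{b}\le\frac{m}{64\ell}(8+\ell+\log_2\ell)\le\frac m4 .
\]
In particular $n\ge4$, because $\rho$ is surjective. Let $n_j:=|\rho(J_j)\setminus\rho(J_{j-1})|$. Merging two adjacent arcs cannot lower the total weight, so $w_{j-1}2^{n_j/b}\ge w_{j-1}+1$. Thus $n_j\ge b\log_2(1+1/w_{j-1})\ge b/w_{j-1}$, and
\begin{equation}\label{harmonic}
\sum_j\frac1{n_j}\le\frac{4p}{b^2}.
\end{equation}

\emph{The cones.} Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\RR^n$. We define a $p$-periodic sequence of unit vectors $\gamma_k$ that moves from $\mathbf e_{j-1}$ to $\mathbf e_j$ along a quarter circle during $J_j$. Call $k\in J_j$ \emph{active} if it is the first occurrence in $J_j$ of an index outside $\rho(J_{j-1})$. At an active $k$, the vector $\gamma_{k+1}$ is $\gamma_k$ advanced by the angle $\pi/(2n_j)$. At any other $k$, put $\gamma_{k+1}:=\gamma_k$. Let
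\[
a:=8\sqrt n/\kappa,\qquad\xi_k:=(1,a\gamma_k)\in\RR\times\RR^n,\qquad u_k:=\xi_{k+1}-\xi_k,
\]
and let $D_i$ be the convex cone generated by $\{\xi_{l+1}:\rho(l)=i\}$. We claim that
\begin{equation}\label{polar}
\la u_k,y\ra\ge0\qquad\text{for all }y\in D_{\rho(k)} .
\end{equation}
It suffices to take an active $k\in J_j$ and $y=\xi_{l+1}$ with $\rho(l)=\rho(k)$. Then $l\notin J_{j-1}$. If $l\in J_j$, then $l$ does not precede $k$, so $\gamma_{l+1}$ is closer to $\gamma_{k+1}$ than to $\gamma_k$. If $l\notin J_j$, then $\gamma_{l+1}$ has nonnegative coordinates and is orthogonal to $\mathbf e_{j-1}$, while the only negative coordinate of $\gamma_{k+1}-\gamma_k$ is the one along $\mathbf e_{j-1}$. This proves \eqref{polar}.

\emph{The error bound.} Let $x=(t,f)\in\RR\times\RR^n$ and $\Delta^2:=m^{-1}\sum_id(x,D_i)^2$. The coordinate along $\mathbf e_j$ vanishes on $D_i$ unless $i\in\rho(J_j\cup J_{j+1})$, a set of at most $m/2$ indices. Hence $\|f\|\le\sqrt2\,\Delta$. Every $(t',f')\in D_i$ satisfies $0\le t'\le\|f'\|_1/a\le\kappa\|f'\|/8$. Choosing $i$ with $d(x,D_i)\le\Delta$, we get $|t|\le\Delta+\kappa(\|f\|+\Delta)/8$. Since $\kappa\ge4$,
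\[
\|x\|\le(1+\sqrt2)(1+\kappa/8)\Delta\le\kappa\Delta .
\]

\emph{The iterates.} Let $x^0:=\xi_0$ and $d_k:=d(x^k,D_{\rho(k)})$. All the $\xi_k$ have the same norm, which is at least $1$. By \eqref{polar}, $\la u_k,x^k\ra\ge-\|u_k\|d_k$. Since $\xi_{k+1}\in D_{\rho(k)}$, inequality \eqref{fejer} gives
\[
\|x^{k+1}-\xi_{k+1}\|^2\le\|x^k-\xi_k\|^2-2\la u_k,x^k\ra-\lambda^2d_k^2\le\|x^k-\xi_k\|^2+\|u_k\|^2/\lambda^2 .
\]
By \eqref{harmonic}, the sum of $\|u_k\|^2$ over one period is at most $\pi^2a^2p/b^2\le Cp^2\ell^3/(m^3\kappa^2)$. Therefore
\[
\|x^k-\xi_k\|^2\le C\,\frac{(k+p)\,p\,\ell^3}{m^3\kappa^2}.
\]
The restriction on $p$ gives $p^2\ell^3/(m^3\kappa^2)\le\log_2^3(2m)/m$. So the right-hand side is less than $1/4$ when $m$ is large and $k\le c\,m^3\kappa^2/(p\ell^3)$.
\end{proof}

\begin{remark}
For $\kappa\le m$, Theorem~\ref{feas}(i) gives a periodic order with which alternating projections halve the error in $O(m^2\kappa)$ steps. Thus the barrier $m^2\kappa^{4/3}$ separates monotone systems from convex feasibility problems.
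\end{remark}

\section{Conclusions}\label{concl}
For Lipschitz continuous monotone systems with an error bound and a constant resolvent parameter, a control of period $p$ improves the worst case of the cyclic order by a factor of order at most $\min\{p/m,\kappa^{2/3}\}$. The control $\rho_K$ achieves this factor as long as it does not exceed $\sqrt m$, or $m$ for affine systems. The lower bounds also apply to the wider class of operators considered in \cite{DM}, since it contains our examples.

Two ranges remain open. When $p>m^{3/2}$ and $\kappa>m^{3/4}$, our upper bound for general systems is $O(m^{3/2}\kappa^2\log(1/\eps))$, and we do not know whether it is optimal. For convex feasibility problems, we have not determined the best control of period larger than $m\min\{m,\kappa\}$.

\end{document}
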